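# Smooth Kolmogorov–Arnold Networks Have a Dimension-Dependent Data Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kolmogorov–Arnold network (KAN) with $C^r$ activations can be approximated by splines on $G$ intervals with error $O(G^{-r})$, whatever the input dimension $d$. We ask whether the same exponent can be reached in the number $n$ of training samples. We study the worst case over KANs of any fixed shape with at least two layers and activations bounded in $C^r$, $r\ge3$. The samples are noiseless and uniform on $[0,1]^d$, $d\ge2$. The optimal *median* error is indeed of order $n^{-r}$. However, no learner has *RMSE* of smaller order than $n^{-1/2-r/d}$. For $d\le 2r$ this exponent is sharp at every depth and width, and every network in the class that fits the data attains it. For $d>2r(r-1)$ a second construction shows that the true exponent is strictly smaller. In the cubic-spline case $r=4$, our bounds determine the RMSE exponent exactly for $d\le8$ and to within $1/60$ for all $d$.

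## 1 Introduction

Kolmogorov–Arnold networks [1] are built from learnable univariate functions and sums. Their main theoretical support is Theorem 2.1 of Liu et al. [1]: if the target is itself a KAN with $C^{k+1}$ activations, then splines of degree $k$ on $G$ intervals approximate it with error $O(G^{-k-1})$. For cubic splines, this predicts a test RMSE proportional to $N^{-4}$ in the parameter count $N$, in every dimension. Liu et al. also conjecture that the test loss is smallest when there are about as many parameters as samples. Read together, the two statements suggest a test RMSE of $n^{-4}$ from $n$ noiseless samples. Can any learner achieve this?

One experiment in [1, Section 2.4] gives reason for doubt. On a target with two variables, the median error decays roughly as $G^{-4}$, but the RMSE only as $G^{-3}$, because a few test points have large errors. Boundary effects and optimization are offered there as likely causes.

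We show that, as a function of sample size and in the worst case over smooth KANs, a gap between the median and the RMSE is unavoidable. We also determine its size in low dimension. The table gives the optimal exponent $\beta$ in the error $n^{-\beta}$ for $C^4$ activations and uniform inputs on the cube. It holds for every fixed shape with at least two layers.

| Input dimension $d$ | Median error | RMSE | Maximum error |
|---|---|---|---|
| 2 | 4 | 5/2 | 2 |
| 4 | 4 | 3/2 | 1 |
| 6 | 4 | 7/6 | 2/3 |
| 8 | 4 | 1 | 1/2 |
| 100 | 4 | between 0.535 and 0.540 | 0.04 |

The lower bounds come from explicit networks with one hidden node. The main work is to show that, for $d\le8$, no deeper or wider network gives a worse exponent. This does not follow from counting degrees of freedom. We prove instead that every smooth KAN approximately satisfies a local difference equation, which lets us recover its value at a point from nearby random samples.

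Section 2 defines the model and states the scaling laws. Section 3 proves the lower bounds, and Section 4 the upper bounds. Section 5 reviews related works, and Section 6 discusses what remains open.

## 2 Learning smooth KANs from data

### 2.1 The model

Fix a shape $[d_0,\dots,d_L]$ with $d_0=d\ge2$, $d_L=1$ and $L\ge2$. A KAN maps its input $(x_{0,1},\dots,x_{0,d})$ to $x_{L,1}$ through

$$x_{l+1,j}=\sum_{i=1}^{d_l}\phi_{l,j,i}(x_{l,i}).$$

Fix an integer $r\ge3$, which is $k+1$ in the notation of [1], and a bound $B>0$. Let $\mathcal F$ be the set of functions on $Q=[0,1]^d$ computed by KANs of this shape whose activations satisfy

$$\phi\in C^r(\mathbb R),\qquad \sup|\phi^{(j)}|\le B\quad(0\le j\le r).$$

Any KAN of this shape with $C^r$ activations belongs to $\mathcal F$ for some $B$, since we may cut off each activation outside the range of its input.

**Data and risk.** The points $X_1,\dots,X_n$ are independent and uniform on $Q$. A learner sees the pairs $(X_i,f(X_i))$ and returns a function $\hat f$. It may be randomized, and it need not use a KAN. Define

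$$R_p(n)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\,\|\hat f-f\|_{L^p(Q)}.$$

Thus $R_2$ is the optimal test RMSE. Define $R_{\rm med}(n)$ in the same way from the median error $\inf\{t:\operatorname{vol}\{|\hat f-f|\le t\}\ge\frac12\}$.

**Conventions.** Positive constants $c,C$ may change from line to line. They may depend on the shape and on the other fixed parameters, but not on $n$ or on the particular network. The sample size $n$ is always sufficiently large, and $1/\infty=0$.

### 2.2 Data scaling laws

Put

$$\beta_p^-=\frac1p+\min\left\{\frac rd,\ \frac{r-1/p}{d-1}\right\},\qquad \beta_p^+=\frac1p+\min\left\{\frac rd,\ \frac{r^2-1/p}{r(d-1)+1}\right\}.$$

**Theorem 2.1 (Data scaling law).** *In the model of Section 2.1, let $1\le p\le\infty$ with $pr\ge4$. For every $\varepsilon>0$,*

$$c\,n^{-\beta_p^+}\le R_p(n)\le C\,n^{-\beta_p^-+\varepsilon}.$$

*In particular:*

1. *If $d\le pr$, then $R_p(n)=n^{-1/p-r/d+o(1)}$.*
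2. *If $d>pr(r-1)$, then $\beta_p^+<1/p+r/d$, so this law fails.*

The two special cases follow by comparing the terms in each minimum. For $r=4$, $p=2$ and $d>8$ we have

$$\beta_2^+-\beta_2^-\le\frac{d-8}{2d(d-1)}\le\frac1{60},$$

where the last inequality is equivalent to $(d-15)(d-16)\ge0$.

**Theorem 2.2 (Typical points do better).** *In the same model:*

1. *$c\,n^{-r}\le R_{\rm med}(n)\le C\,n^{-r}$.*
2. *Let $d<2r$, and let $Q'$ be $Q$ with a fixed neighborhood of each vertex removed. There are $\gamma=\gamma(d,r)>0$ and a learner with*
$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_{L^2(Q')}\le Cn^{-1/2-r/d-\gamma}.$$

**Which learners attain the upper bounds?** We prove more than the theorems state. With probability at least $1-2n^{-r}$, the upper bounds hold simultaneously for *all* pairs $f,\hat f\in\mathcal F$ with $\max_i|\hat f(X_i)-f(X_i)|\le n^{-r}$. The output can also be made a spline KAN. By the spline approximation used in [1, Theorem 2.1], converting $\hat f$ with $G=n$ changes it by only $O(n^{-r})$.

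**Comparison with the parameter scaling law.** Theorem 2.1 is consistent with the approximation theorem of [1], but it limits what that theorem can say about test error. To guarantee RMSE $O(G^{-4})$ on $\mathcal F$ with $r=4$, every learner needs

$$n\ge c\,G^{8d/(d+8)}$$

samples, although the spline network has only $O(G)$ parameters. For $d\le8$ this exponent is sharp.

## 3 Smooth KANs can hide at the boundary

All our hard targets have the form $\Phi(\sum_i\psi_i(x_i))$, where $\Phi$ and the $\psi_i$ have $C^r$ norms bounded independently of $n$. A fixed positive multiple of any such function belongs to $\mathcal F$. To see this, use $\lambda\psi_i$ in the first layer and $\mu\Phi(\cdot/\lambda)$ in the second, with $\lambda$ and then $\mu$ small. Carry the result to the output along one path, using activations equal to a small multiple of the identity on $[-1,1]$. Set all other activations to zero. The fixed multiple only affects constants, so we omit it.

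We use a standard argument of Assouad type.

**Lemma 3.1 (Unseen bumps).** *Suppose that $f_\theta=f_0+\sum_{j=1}^N\theta_jb_j\in\mathcal F$ for all $\theta\in\{0,1\}^N$. Suppose that the $b_j$ vanish outside disjoint sets $S_j$ of volume at most $1/(2n)$, and that $|b_j|\ge a$ on a subset $S_j'\subset S_j$ of volume at least $c/n$. Then $R_p(n)\ge c'a(N/n)^{1/p}$.*

*Proof.* Draw $\theta$ uniformly. With probability at least $1/2$, the set $S_j$ contains no sample, and then the data do not depend on $\theta_j$. So for each $x\in S_j'$, the error at $x$ is at least $a/2$ with probability at least $1/4$.

Let $A$ be the volume of $\bigcup_jS_j'$, and let $Z\le A$ be the volume of the part where the error is at least $a/2$. Then $\mathbb EZ\ge A/4$. The $L^p$ error is at least $\frac a2A^{1/p}\cdot Z/A$, also when $p=\infty$. Take expectations. ∎

Fix smooth functions $\chi,\eta:\mathbb R\to[0,1]$ such that

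- $\chi=1$ on $(-\infty,\frac12]$ and $\chi=0$ on $[1,\infty)$;
- $\eta$ is supported in $(0,1)$ and equals $1$ on $[\frac1{20},\frac{19}{20}]$.

The functions $\Phi_w(t)=w^r\chi(t/w)$, $0<w\le1$, have uniformly bounded $C^r$ norms.

### 3.1 Hiding in a corner

Hiding a ridge function in a corner is an idea from the recovery of ridge functions [2, 3].

**Proposition 3.2.** $R_p(n)\ge c\,n^{-1/p-r/d}$.

*Proof.* Let $w=(2n)^{-1/d}$ and $b_1(x)=\Phi_w(x_1+\dots+x_d)$. On $Q$, this function vanishes outside $[0,w]^d$. It equals $w^r$ on a simplex of volume $(w/2)^d/d!$. Apply Lemma 3.1 with $N=1$ and $f_0=0$. ∎

**Toy example.** The effect also occurs near the target $\exp(\sin\pi x+y^2)$ of [1], taken on $[-1,1]^2$. The hidden node $s=\sin\pi x+y^2$ exceeds $2-w$ on a set of area comparable to $w^{3/2}$. Take $r=4$ and $w=cn^{-2/3}$, and add $\Phi_w(2-s)$ to the outer activation. By the proof of Lemma 3.1, every learner has RMSE at least $cn^{-19/6}$ on the original or the perturbed target, even if it knows the inner activations.

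### 3.2 Hiding along an edge of the cube

A nonlinear inner activation can create many independent hiding places.

**Proposition 3.3.** $R_p(n)\ge c\,n^{-1/p-(r^2-1/p)/(r(d-1)+1)}$.

*Proof.* Let $N=\lceil(2n)^{1/(r(d-1)+1)}\rceil$ and $w=N^{-r}$. Define

$$\psi_\theta(t)=w-w\sum_{j=1}^N\theta_j\,\eta(Nt-j+1),\qquad f_\theta(x)=\Phi_w\big(\psi_\theta(x_1)+x_2+\dots+x_d\big).$$

The $C^r$ norm of $\psi_\theta$ is bounded because $wN^r=1$.

Consider the cell $x_1\in I_j=(\frac{j-1}N,\frac jN)$. If $\theta_j=0$, the argument of $\Phi_w$ is at least $w$ there, so $f_\theta=0$ on the cell. If $\theta_j=1$, the restriction of $f_\theta$ to the cell is a fixed function $b_j$. It vanishes outside $S_j=I_j\times[0,w]^{d-1}$, and it equals $w^r$ on a fixed fraction of $S_j$.

The volume of $S_j$ is $N^{-r(d-1)-1}$, which lies between $c/n$ and $1/(2n)$. Lemma 3.1 gives $R_p(n)\ge cN^{-r^2}(N/n)^{1/p}$. ∎

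Propositions 3.2 and 3.3 prove the lower bound in Theorem 2.1.

### 3.3 The median

**Proposition 3.4.** $R_{\rm med}(n)\ge c\,n^{-r}$.

*Proof.* Let $N=10n$ and $a=N^{-r}$. Let $f_\theta(x)=a\sum_j\theta_j\eta(Nx_1-j+1)$, with the $\theta_j$ independent and uniform on $[0,1]$.

The cells $\{x_1\in I_j\}$ that contain samples have total volume at most $1/10$. The points where the cell's bump $\eta$ is not $1$ also have volume at most $1/10$. At any other point, $f_\theta(x)$ is uniform on $[0,a]$ given the data. The error there is at most $a/20$ with probability at most $1/10$.

So the set where the error is at most $a/20$ has expected volume at most $3/10$. By Markov's inequality, the median error is at least $a/20$ with probability at least $2/5$. ∎

## 4 Smooth KANs cannot hide much more

Let $\mathcal G=\{\hat f-f:\hat f,f\in\mathcal F\}$. Each $g\in\mathcal G$ is a KAN with doubled hidden widths and the same bound $B$. Number its activations $\phi_1,\dots,\phi_E$, and let $u_e(x)$ be the input to $\phi_e$. By the chain rule, the derivatives of $g$ and of the $u_e$ of orders $1,\dots,r$ are bounded by $C$ on $\mathbb R^d$.

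Call $g\in\mathcal G$ a *residual* if $|g(X_i)|\le n^{-r}$ for all $i$. We bound the volume of $\{|g|>Cw^r\}$ for all residuals in two ways. Counting handles small $w$, and a local argument handles larger $w$.

### 4.1 Counting degrees of freedom

We use the Kolmogorov–Tikhomirov bound [4]: for $0<t\le1$, a bounded subset of $C^r$ on a compact interval has a $t$-net in the uniform norm with at most $\exp(Ct^{-1/r})$ elements. Our activations are $B$-Lipschitz, and on $Q$ they are evaluated in a fixed compact interval. So $\mathcal F$ and $\mathcal G$ also have $t$-nets of size $\exp(Ct^{-1/r})$.

**Lemma 4.1.** *With probability at least $1-n^{-r}$, every residual $g$ and every $w\in[1/n,1]$ satisfy*

$$\operatorname{vol}\{|g|>Cw^r\}\le C\,\frac{w^{-1}+\log n}{n}.$$

*Proof.* It suffices to treat the values $w=2^{-j}\ge1/n$, of which there are at most $n$. Let $t=w^r$, and let $\mathcal N$ be a $t$-net of $\mathcal G$ with $\log|\mathcal N|\le C/w$. For $h\in\mathcal N$ put $A_h=\{|h|>2t\}$.

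A set of volume $s$ misses all samples with probability at most $e^{-ns}$. So, except with probability $n^{-r-1}$, every $A_h$ that misses the samples has volume at most $(\log|\mathcal N|+(r+1)\log n)/n$. If $g$ is a residual and $\|g-h\|_\infty\le t$, then $A_h$ misses the samples and contains $\{|g|>3t\}$. ∎

Combining this lemma with the uniform rate for general $C^r$ functions gives the RMSE exponent $\frac12+\frac{r-1/2}{d}$. For $d=2$ and $r=4$ this is $9/4$, short of $5/2$. To close the gap we need the local structure of KANs.

### 4.2 A local difference equation

Fix $x\in Q$ and $0<R\le1$, and let $U=x+[-R,R]^d$. Let $P_e$ be the Taylor polynomial of $u_e$ at $x$ of degree $r-1$. A polynomial in $y-x$ is *bounded* if its degree and coefficients are at most $C$.

On $U$, a general $C^r$ function is a polynomial up to error $R^r$. A KAN has a simple description to almost twice this order, whatever its depth.

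**Lemma 4.2 (Local flattening).** *Every $g\in\mathcal G$ can be written on $U$ as*

$$g=A_0+\sum_{e=1}^EA_e\,\phi_e(P_e)+b+O(R^{2r}),\tag{4.1}$$

*where the $A_e$ are bounded polynomials, $b\in C^{r-1}(U)$, and $|\partial^\alpha b|\le CR^{2r-1-|\alpha|}$ for $|\alpha|\le r-1$.*

*Proof.* We show by induction on the layers that every node has the form (4.1). The inputs are polynomials. The form is preserved under sums and under multiplication by bounded polynomials. It remains to show that if $u=u_e$ has this form, then so does $\phi(u)$, where $\phi=\phi_e$.

Write $P=P_e$ and $\rho=u-P$. Let $T$ be the Taylor polynomial of $\phi'\circ P$ at $x$ of degree $r-2$, and put $\sigma=\phi'\circ P-T$. The function $\phi'\circ P$ is bounded in $C^{r-1}(U)$. So Taylor's theorem gives, for $|\alpha|\le r-1$,

$$|\partial^\alpha\rho|\le CR^{r-|\alpha|},\qquad|\partial^\alpha\sigma|\le CR^{r-1-|\alpha|}.$$

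Since $|\phi''|\le B$,

$$\phi(u)=\phi(P)+\phi'(P)\rho+O(\rho^2)=\phi(P)+T\cdot(u-P)+\sigma\rho+O(R^{2r}).$$

The term $T\cdot(u-P)$ has the form (4.1) by induction. By Leibniz's rule, $\sigma\rho$ satisfies the bounds required of $b$. ∎

Each term $A_e\phi_e(P_e)$ is almost a polynomial along directions in which $P_e$ barely changes. We can therefore remove the terms by finite differences, as one does for sums of ridge functions [5]. Write $\Delta_hg(y)=g(y)-g(y+h)$.

**Lemma 4.3 (Difference equation).** *There is an integer $D$, independent of $g\in\mathcal G$ and $x$, with the following property. Let $0<w\le1$ and $R=\sqrt w$. Let the steps $h_0,\dots,h_E$ satisfy*

$$\|h_0\|_\infty^{r-1}\le w^{r/2},\qquad|\nabla u_e(x)\cdot h_e|\le2w\quad(1\le e\le E).$$

*If all points $y+\sum_{e=0}^Ea_eh_e$ with $a_e\in\{0,\dots,D\}$ lie in $U$, then*

$$\big|\Delta_{h_0}^D\Delta_{h_1}^D\cdots\Delta_{h_E}^D\,g(y)\big|\le Cw^r.$$

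*Proof.* Choose $D$ larger than $(r-1)^2$ plus the bound on the degrees of the $A_e$. The difference operators commute, and each $\Delta_h$ at most doubles a uniform bound. So for each term of (4.1) it suffices to find one factor that makes it $O(w^r)$.

The remainder is already $O(R^{2r})=O(w^r)$. The polynomial $A_0$ is annihilated. For $b$ we have

$$|\Delta_{h_0}^{r-1}b|\le C\|h_0\|_\infty^{r-1}R^r\le Cw^r.$$

For the term $A_e\phi_e(P_e)$, consider a segment $y'+th_e$, $0\le t\le D$, in $U$. Along it,

$$\frac{d}{dt}P_e(y'+th_e)=\nabla u_e(x)\cdot h_e+O(R^2)=O(w).$$

So $P_e$ varies by $O(w)$ on the segment. Replacing $\phi_e$ by its Taylor polynomial of degree $r-1$ at $P_e(y')$ therefore costs $O(w^r)$. After this replacement the term is a polynomial in $t$ of degree less than $D$, which $\Delta_{h_e}^D$ annihilates. ∎

### 4.3 How much room does the cube leave?

We will average Lemma 4.3 over the steps, all of which must stay inside $Q$. Let $0<w\le\frac14$, and define

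$$H=(Q-x)\cap[-\sqrt w,\sqrt w]^d,\qquad S(\xi)=\{h\in H:|\xi\cdot h|\le w\}.$$

Both sets are convex and contain $0$. Put

$$z_i=\min(x_i,1-x_i),\qquad\ell_i=\min\big(\sqrt w,\max(w,z_i)\big),\qquad V(x,w)=w\,\frac{\prod_i\ell_i}{\min_i\ell_i}.$$

Thus $V$ is $w$ times the product of the $d-1$ largest $\ell_i$. It is nondecreasing in $w$ and in each $z_i$, and $V\ge w^d$.

**Lemma 4.4.** *If $\|\xi\|_\infty\le M$, where $M\ge1$, then $\operatorname{vol}S(\xi)\ge c(d,M)\,V(x,w)$.*

*Proof.* Reflect coordinates so that $x\in[0,\frac12]^d$. Then $[0,\sqrt w]^d\subset H$. Replace $\xi$ by $\xi/M$. It now suffices to find a subset of $H$ of volume $cV$ on which $|\xi\cdot h|\le dw$, because we may then shrink that subset by the factor $dM$.

Let $i$ minimize $\ell_i$, let $j$ maximize $|\xi_j|\ell_j$, and put $s=|\xi_j|\ell_j\le\sqrt w$. If $s\le w$, the box $\prod_k[0,\ell_k]$ works.

Suppose $s>w$. Then $\ell_j>w$, so $z_j\ge\ell_j$, and $h_j$ may range over all of $[-\ell_j,\ell_j]$. Take $h_k\in[0,\ell_k/(2d)]$ for $k\ne i,j$. If $i\ne j$, also take $h_i\in[0,s/(2d)]$. Then $|\sum_{k\ne j}\xi_kh_k|\le s/2$.

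The values of $h_j$ with $|\xi\cdot h|\le w/2$ therefore form an interval inside $[-\ell_j,\ell_j]$. Its length is $w/|\xi_j|=w\ell_j/s\ge w$. Multiplying the lengths gives volume at least $(2d)^{1-d}V$, both when $i\ne j$ and when $i=j$. ∎

**Lemma 4.5.** *If $0<v\le w^{(d+1)/2}$, then*

$$\operatorname{vol}\{x\in Q:V(x,w)<v\}\le C\,v^2w^{-d}\log^d(1/w).$$

*Proof.* Divide $Q$ into $O(\log^d(1/w))$ regions by specifying, for each $i$, which of the intervals $[0,w],[w,2w],[2w,4w],\dots$ contains $z_i$. Suppose a region contains a point $x$ with $V=V(x,w)<v$. Its volume is at most $2^d\prod_ia_i$, where $a_i=\max(w,z_i)$.

Order the coordinates so that $a_1\ge\dots\ge a_d$. Let $q$ be the number of $i<d$ with $a_i>\sqrt w$. We have $q<d-1$, since otherwise $V=w^{(d+1)/2}\ge v$. Hence $a_d\le a_{d-1}=\ell_{d-1}$. Using $a_i\le1=w^{-1/2}\ell_i$ for $i\le q$, we obtain

$$\prod_ia_i\le V\cdot w^{-q/2}\,\frac{\ell_{d-1}}w\le V\prod_{i<d}\frac{\ell_i}w=\frac{V^2}{w^d}.$$

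Summing over the regions proves the lemma. ∎

### 4.4 From the difference equation to random samples

Fix a small $\tau\in(0,\frac12)$, and put

$$v=n^{-1+\tau},\qquad\delta=v^{1/d},\qquad w_0=\delta^{4/3}\ge n^{-2/3}.$$

Because $r\ge3$ and $d\ge2$, every $w\in[w_0,\delta]$ satisfies

$$\delta\le\sqrt w,\qquad\delta^{r-1}\le w^{r/2},\qquad v\le w^{(d+1)/2}.\tag{4.2}$$

**Proposition 4.6 (Error profile).** *With probability at least $1-n^{-r}$, every residual $g$ satisfies $|g(x)|\le Cw^r$ for all $x\in Q$ and $w\in[w_0,\delta]$ with $V(x,w)\ge v$.*

A union bound over the networks themselves would be too costly here. However, Lemma 4.3 depends on the network only through $E$ gradient vectors, so we can take the union bound over those. We combine this with a version of Gross's golfing scheme [6].

*Proof.* **Step 1: Finitely many configurations.** Round $w$ up to the form $2^{-j}\delta$. Round each coordinate of $x$ toward $\frac12$, to a multiple of $1/(2n^r)$. These changes do not decrease $V$. They at most double $w$, and they change $g(x)$ by $O(n^{-r})=O(w^r)$. So it suffices to treat rounded $x$ and $w$.

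Next, round each $\nabla u_e(x)$ to a vector $\xi_e\in(n^{-1}\mathbb Z)^d$. For $h\in S(\xi_e)$ we then have

$$|\nabla u_e(x)\cdot h|\le w+d\sqrt w/n\le2w.$$

The gradients are bounded, so there are at most $n^C$ configurations $(x,w,\xi_1,\dots,\xi_E)$. Fix one with $V(x,w)\ge v$. We say that $g$ *matches* it if its rounded gradients at $x$ are the $\xi_e$.

**Step 2: An approximate reproducing kernel.** Fix an integer $J$ with $(J-1)\tau/2\ge2r+1$, and put $\kappa=1/(JD(E+1))$. Choose the steps independently, with $h_e$ uniform on $\kappa S(\xi_e)$ for $e\ge1$ and $h_0$ uniform on $\kappa(H\cap[-\delta,\delta]^d)$. By Lemma 4.4 and (4.2), each step has density at most $C/v$. By convexity, every sum $\sum_ea_eh_e$ with $0\le a_e\le D$ lies in $H/J$.

Expand the difference operator of Lemma 4.3 and take expectations. The term with all $a_e=0$ is $g(y)$. In every other term, $\sum_ea_eh_e$ has density at most $C/v$. We obtain a function $K$ that depends only on the configuration, vanishes outside $H/J$, and satisfies

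$$\|K\|_1\le C,\qquad\|K\|_2^2\le C/v.$$

For every matching $g$, Lemma 4.3 and (4.2) give

$$\Big|g(y)-\int g(y+h)K(h)\,dh\Big|\le Cw^r\qquad\text{for }y\in x+(1-\tfrac1J)H.\tag{4.3}$$

**Step 3: Replacing the integral by samples.** Take disjoint batches $\mathcal B_1,\dots,\mathcal B_{J-1}$ of $m=\lfloor n^{1-\tau/2}\rfloor$ samples each. Define $F_1=K(\cdot-x)$ and, for $1\le j<J$,

$$F_{j+1}=\int F_j(y)K(\cdot-y)\,dy-\frac1m\sum_{X\in\mathcal B_j}F_j(X)K(\cdot-X),$$

$$M_j=\|F_j\|_1+\frac1m\sum_{X\in\mathcal B_j}|F_j(X)|.$$

By induction, $F_j$ vanishes outside $x+(j/J)H\subset Q$.

Let $g$ be a matching residual. Applying (4.3) at $x$ gives $|g(x)-\int gF_1|\le Cw^r$. Applying it wherever $F_j\neq0$, and using $|g(X)|\le n^{-r}\le w^r$ at the samples, gives

$$\Big|\int gF_{j+1}-\int gF_j\Big|\le Cw^rM_j.$$

Summing over $j$ and using $\|g\|_{L^2(Q)}\le C$, we get

$$|g(x)|\le Cw^r\Big(1+\sum_{j<J}M_j\Big)+C\|F_J\|_2.\tag{4.4}$$

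The right side does not depend on $g$.

**Step 4: The right side is small.** Condition on the batches before $\mathcal B_j$. Then $\mathbb EM_j=2\|F_j\|_1$, and $\|F_{j+1}\|_1\le\|K\|_1M_j$. Since $J$ is fixed, it follows that $\mathbb E\sum_{j<J}M_j\le C$.

Under the same conditioning, $F_{j+1}$ is an average of $m$ independent centered random elements of $L^2$. Hence

$$\mathbb E\|F_{j+1}\|_2^2\le\frac{\|K\|_2^2}{m}\,\|F_j\|_2^2\le Cn^{-\tau/2}\|F_j\|_2^2.$$

Since $\|F_1\|_2^2\le Cn$, our choice of $J$ gives $\mathbb E\|F_J\|_2^2\le Cn^{-2r}$. By Markov's inequality, with probability at least $1/2$ the right side of (4.4) is at most $Cw^r$.

The sample contains at least $cn^{\tau/2}$ disjoint groups of $J-1$ batches, and one successful group suffices. The probability that some configuration has no successful group is at most $n^C2^{-cn^{\tau/2}}\le n^{-r}$. ∎

### 4.5 Proof of the scaling laws

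Fix a finite $n^{-r}$-net of $\mathcal F$ contained in $\mathcal F$. Our learner returns the first member $\hat f$ whose training errors are all at most $n^{-r}$. Such a member exists, and $g=\hat f-f$ is a residual.

The conclusions of Lemma 4.1 and Proposition 4.6 both hold except with probability $2n^{-r}$. Since $\mathcal G$ is uniformly bounded, the exceptional event contributes $O(n^{-r})$ to each risk, which is within all the claimed bounds. From now on we assume both conclusions, and $g$ is any residual.

**Proof of the upper bound in Theorem 2.1.** Let $C_0$ be a large constant, and put $\mu(w)=\operatorname{vol}\{|g|>C_0w^r\}$. We have three estimates.

1. Since $V(x,\delta)\ge\delta^d=v$ everywhere, Proposition 4.6 gives $\|g\|_\infty\le C_0\delta^r$.
2. For $w_0\le w\le\delta$, Proposition 4.6, Lemma 4.5 and (4.2) give $\mu(w)\le Cv^2w^{-d}\log^dn$.
3. For $0<w\le\delta$ we have $\mu(w)\le Cv/w$. This follows from Lemma 4.1 when $w\ge1/n$, and from $\mu\le1$ otherwise.

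The first estimate settles $p=\infty$ once $\tau$ is small. For finite $p$ and any $w_1\in[w_0,\delta]$,

$$\|g\|_p^p=rp\,C_0^p\int_0^\delta w^{rp-1}\mu(w)\,dw\le Cv\log^dn\left(w_1^{rp-1}+v\int_{w_1}^{\delta}w^{rp-d}\,\frac{dw}w\right).\tag{4.5}$$

If $d\le rp$, take $w_1=w_0$. Then $w_0^{rp-1}\le\delta^{rp}$, because $rp\ge4$. The second term in the bracket is at most $v\delta^{rp-d}\log n=\delta^{rp}\log n$.

If $d>rp$, take $w_1=v^{1/(d-1)}$. This is at least $w_0$, because $d>4$. The second term is at most $vw_1^{rp-d}\log n=w_1^{rp-1}\log n$.

In both cases,

$$\|g\|_p\le Cv^{\beta_p^-}(\log n)^{(d+1)/p}.$$

Choosing $\tau$ small in terms of $\varepsilon$ completes the proof. ∎

**Proof of Theorem 2.2.** The lower bound in part 1 is Proposition 3.4. For the upper bound, apply Lemma 4.1 with $w=A/n$. If the constant $A$ is large enough, the set $\{|g|>C(A/n)^r\}$ has volume less than $1/2$.

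For part 2, every $x\in Q'$ has some $z_i\ge c\ge\sqrt\delta$. So $V(x,w)\ge w^{d-1/2}$ for $w\le\delta$. Put

$$w_2=\delta^{d/(d-1/2)}\in[w_0,\delta].$$

Proposition 4.6 gives $|g|\le C_0w_2^r$ on $Q'$. Repeat (4.5) with $p=2$, $w_1=w_0$ and upper limit $w_2$. This gives

$$\int_{Q'}g^2\le Cv\log^dn\left(\delta^{4(2r-1)/3}+\delta^{2r}(w_2/\delta)^{2r-d}\right).$$

Since $r\ge3$ and $d<2r$, both terms in the bracket are at most $\delta^{2r+s}$ for some $s=s(d,r)\in(0,1]$. Choosing $\tau$ small proves the claim with $\gamma=s/(4d)$. ∎

## 5 Related works

**KANs and the curse of dimensionality.** The dimension-free approximation exponent is due to Liu et al. [1]. Ni et al. [7] prove that spline KANs need exponentially many coefficients to approximate Sobolev balls, and they attribute the favorable exponent to the structure of the target. Our lower bounds keep that structure and concern samples. For the boundary effect in its experiment, [1] points to Michaud et al. [8]. Theorems 2.1 and 2.2(2) together give a rigorous worst-case form of this effect when $d<2r$.

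**Compositional regression with noise.** With additive noise of fixed size, compositional models have dimension-free RMSE exponents [9, 10]. For univariate $C^r$ components the exponent is $r/(2r+1)$. Our results show that the dimension reappears when the noise is removed. For $r=4$ the noisy exponent is $4/9$, while the noiseless exponent falls from $5/2$ toward $1/2$ as $d$ grows.

**Noiseless recovery of smooth functions.** For general $C^r$ functions, random samples give the exponent $r/d$ [11, 12]. When $d\le pr$ and $pr\ge4$, Theorem 2.1 says that KAN structure improves this exponent by exactly $1/p$.

**The theory-to-practice gap.** The closest results are those of Grohs and Voigtlaender [13] and Grohs, Lanthaler and Trautner [14]. They show that fast approximation by ReLU networks does not imply fast learning. In particular, [14] bounds the sampling exponent on ReLU approximation spaces by $1/p+1/d$, in a slightly stronger form, and leaves the sharpness of that bound open. Those results allow the sample points to be chosen, whereas ours concern random points. Their hard functions are not smooth, so their bounds do not apply to our class. Ours hold for a single fixed smooth architecture and come with matching upper bounds when $d\le pr$.

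**Sources of the techniques.** The corner construction adapts the hard ridge functions of Mayer, Ullrich and Vybíral [2] and Doerr and Mayer [3]. Lemma 4.1 is a standard covering argument. Annihilating ridge functions by differences is classical [5], and repeated correction with fresh samples is due to Gross [6]. The function $V$ plays a role similar to that of the minimal cap volume in the theory of random polytopes [15]. To our knowledge, the edge construction, the flattening of deep KANs and the resulting sharp exponents are new.

## 6 Discussion

**Mathematical aspects.** We have not determined the RMSE exponent for $d>2r$. For $C^4$ activations, the law $\frac12+\frac4d$ holds for $2\le d\le8$ and fails for $d\ge25$. We do not know where between these values it first fails. It is natural to guess that $\beta_2^+$ is the true exponent in every dimension. Our upper bounds also lose a factor $n^\varepsilon$, except for the median, and they require $r\ge3$.

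**Algorithmic aspects.** The upper bounds apply to any network in the class that fits the data. They say nothing about the cost of finding one, and they need the bound on the derivatives of the activations. The lower bounds apply to all learners, so no optimizer or grid schedule can avoid them.

**Application aspects.** The results are asymptotic at fixed dimension, hold in the worst case, and assume uniform inputs on a cube. A particular analytic target may be learned much faster. In particular, we do not claim to derive the slope $G^{-3}$ measured in [1] at a fixed sample size.

**Final takeaway.** In this model, the dimension-free exponent carries over from parameters to samples for the median error but not for the RMSE. Scaling experiments with KANs should therefore report both.
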